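# On the Limiting Distribution of Fairness Trade-Offs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness trade-off adds to the average loss of a classifier a penalty computed from its category-level losses. The main result of *On Learning with Fairness Trade-Offs* states that the empirical trade-off is asymptotically normal and gives its variance in closed form. We prove that result with one exact identity and one application of the central limit theorem on the real line. The identity places both the non-linearity of the penalty and the random category sizes in weights, of which we only need to know that they converge. The proof requires differentiability at a single point, and it also covers vanishing gradients and unbounded losses with finite variance.

## 1 Introduction

Two things distinguish an empirical fairness trade-off from an ordinary average: the penalty is non-linear, and its arguments are averages over categories of random size. Theorem 2 of *On Learning with Fairness Trade-Offs* (Anonymous; henceforth LFT), which its authors call their main result, shows that the limit is nevertheless Gaussian. It extends a two-category result of Agrawal et al. (2020); see also Buet-Golfouse & Utyagulov (2023). The proof in LFT combines a Gaussian limit for each category and outcome with a multinomial limit for the counts.

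Related results are usually obtained with the delta method, as in Besse et al. (2018), Friedberg et al. (2022) and Ferrara et al. (2025). Closest to the present argument are Mishler & Kennedy (2021) and Cherian & Candès (2023), who linearise category-level averages.

Our ingredients are classical. Writing the error of a ratio as a sum of residuals over the observed denominator is standard in survey sampling (Cochran, 1977). So is reducing a statistic to one variable per observation (Woodruff, 1971; Deville, 1999). Describing a derivative by a continuous slope function goes back to Carathéodory (see Arora et al., 2019), and the explicit slope that we use appears in Morrow (2010).

**Our contributions.** We combine these devices before making any approximation, which has three benefits:

- First, the whole of LFT's Theorem 2, including every covariance term, follows from a single scalar central limit theorem. No joint limit, covariance matrix or rate of convergence for the counts is needed.
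- Second, there is only one approximation, and its error is written down explicitly. We use neither the delta method nor any result from LFT.
- Third, the non-zero gradient in LFT's statement, the continuous gradient in its proof and its uniform bound on the losses all become unnecessary.

The finite-sample bounds of LFT are separate results and are not treated here.

## 2 Fairness metrics and loss functions

### 2.1 Set-up and definitions

An observation $z=(\mathbf x,y,s)$ consists of features $\mathbf x$, an outcome $y\in\{-1,+1\}$ and a protected attribute $s\in\{1,\dots,C\}$. We call $G=(s,y)$ its *cell*, and let $g$ range over the $2C$ cells. For a fixed classifier $h$, the statistical loss and the fairness loss are

$$U=\ell^0(h,z),\qquad F=\begin{cases}\ell^+(h,z)&\text{if }y=+1,\\ \ell^-(h,z)&\text{if }y=-1.\end{cases}$$

We assume that $U$ and $F$ have finite variance. Write $p_g=\mathbb P(G=g)$. Conditionally on $G=g$, let $U$ have mean $m_g$ and variance $(\sigma_g^0)^2$, let $F$ have mean $\mu_g$ and variance $\sigma_g^2$, and let $c_g$ be their covariance.

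The sample consists of independent copies $(G_i,U_i,F_i)$, $i=1,\dots,n$. If $n_g$ of them fall in cell $g$, we set

$$\widehat p_g=\frac{n_g}{n},\qquad \widehat\mu_g=\frac1{n_g}\sum_{i:\,G_i=g}F_i .$$

**Definition 1.** Let $\lambda\ge0$, and let $\phi$ be a real-valued Borel function defined on a neighbourhood of $\mu=(\mu_g)_g$. The *true* and *empirical trade-offs* are

$$\mathcal L_D(h)=\mathbb E[U]+\lambda\phi(\mu),\qquad \mathcal L_S(h)=\frac1n\sum_{i=1}^nU_i+\lambda\phi(\widehat\mu).$$

We call a sample *exceptional* if it has an empty cell or if $\widehat\mu$ lies outside the domain of $\phi$. On such samples, $\mathcal L_S(h)$ may be given any value.

### 2.2 Standard results

Besides Chebyshev's inequality, the proof uses three textbook facts about real random variables (see van der Vaart, 1998, Chapter 2).

- *Strong law.* The averages of an integrable i.i.d. sequence converge almost surely to its mean.
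- *Central limit theorem (CLT).* If the $X_i$ are i.i.d. with mean $0$ and variance $v<\infty$, then $n^{-1/2}\sum_{i\le n}X_i\xrightarrow{d}N(0,v)$. Here $N(0,0)$ is the point mass at $0$.
- *Slutsky's lemma.* Adding a sequence that tends to $0$ in probability does not change a limit in distribution.

## 3 Asymptotic regime

**Theorem 1** (LFT, Theorem 2, under weaker assumptions). *Suppose that $p_g>0$ for every cell and that $\phi$ is differentiable at $\mu$, with gradient $K=(K_g)_g$. Then*

$$\sqrt n\,\big(\mathcal L_S(h)-\mathcal L_D(h)\big)\xrightarrow[n\to+\infty]{d}N\big(0,\mathbb V_{\lim}(h)\big),$$

*where*

$$\mathbb V_{\lim}(h)=\mathbb V[U]+\sum_g\left(\lambda^2\frac{K_g^2}{p_g}\sigma_g^2+2\lambda K_gc_g\right)\tag{1}$$

*and, with the last sum taken over ordered pairs,*

$$\mathbb V[U]=\sum_gp_g(\sigma_g^0)^2+\sum_gp_g(1-p_g)m_g^2-\sum_{g\ne g'}p_gp_{g'}m_gm_{g'}.\tag{2}$$

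The complete proof is in Appendix A.1. It shows that the error of the trade-off behaves like an average of independent copies of

$$\psi=U-\mathbb E[U]+\frac{\lambda K_G}{p_G}\,(F-\mu_G).\tag{3}$$

This variable accounts for the two roles of class imbalance observed in LFT:

- The statistical loss of every observation has weight $1$, so the variance within cell $g$ enters with the factor $p_g$.
- The fairness residual has a weight proportional to $1/p_g$, so its variance enters with the factor $p_g\cdot p_g^{-2}=1/p_g$.

**Remark 1.** Equations (1) and (2) are exactly the full formula in Appendix C.3 of LFT. For $g=(a,\pm)$, our $p_g,m_g,\sigma_g^0,\sigma_g,c_g,K_g$ are written there as $p_a^\pm,L_{D,a}^{0,\pm},\sigma_a^{0,\pm},\sigma_a^\pm,\mathrm{cov}_a^\pm,K_a^\pm$. The sum in (1) and the first sum in (2) give its first two lines. The other two sums in (2) give the remaining lines, once the pairs of cells are sorted according to whether they share the attribute $a$.

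**Remark 2.** A vanishing gradient needs no separate treatment at the scale $\sqrt n$. For instance, a squared-gap penalty has $K=0$ at perfect fairness, and the limit is then $N(0,\mathbb V[U])$.

**Remark 3.** We read LFT's assumption that the gradient exists as differentiability at $\mu$. Partial derivatives alone do not suffice, even for Lipschitz $\phi$ (Appendix A.2).

## 4 Comparison with earlier arguments

We know of three other routes to Theorem 1. The last two are adaptations of arguments given for related statistics.

**Cell by cell.** LFT splits the statistical loss across cells, although it is already an i.i.d. average. This calls for $2C$ limit theorems with random sample sizes and a multinomial limit theorem. Adding the variances then requires these limits to hold jointly and to be independent. LFT argues this briefly for the cells and leaves it implicit for the counts. We keep the average whole, so none of these steps arises. The multinomial terms appear only on expanding $\mathbb V[U]$.

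**Raw moments.** The method of Besse et al. (2018) would apply the CLT to the $(4C+1)$-dimensional vector with entries $U$, $F\mathbf 1_{\{G=g\}}$ and $\mathbf 1_{\{G=g\}}$. One then computes its covariance matrix, differentiates the penalty through $2C$ quotients, invokes the delta method and simplifies a quadratic form. In our proof, no quotient is differentiated and (1) comes from squaring (3).

**Linearising twice.** The shortest of the three routes first approximates each $\widehat\mu_g$ by an i.i.d. average, as in Mishler & Kennedy (2021) and Cherian & Candès (2023). The latter already have, up to normalisation, the variance (1) for a linear penalty on one cell. For a general penalty, a second approximation is needed for $\phi$. One either applies a vector CLT and the delta method, or bounds a Taylor remainder and substitutes one expansion into the other. This leads to the same $\psi$. Our saving over this route is smaller: we carry out both stages exactly, in identity (5) below, and make a single approximation at the end.

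## 5 Conclusion

The error of an empirical fairness penalty is exactly a weighted sum of centred residuals. The shape of the penalty and the cell counts affect only the weights, and the weights converge. The limiting distribution of the trade-off is therefore that of an ordinary average, and its limiting variance is the second moment of one explicit variable.

## References

A. Agrawal, F. Pfisterer, B. Bischl, et al. Debiasing classifiers: is reality at variance with expectation? arXiv:2011.02407, 2020.

Anonymous. On learning with fairness trade-offs. Manuscript. (LFT; all theorem and appendix numbers quoted refer to this text.)

S. Arora, H. Browne, and D. Daners. An alternative approach to Fréchet derivatives. arXiv:1910.11531, 2019.

P. Besse, E. del Barrio, P. Gordaliza, and J.-M. Loubes. Confidence intervals for testing disparate impact in fair learning. arXiv:1807.06362, 2018.

F. Buet-Golfouse and I. Utyagulov. Fairness trade-offs and partial debiasing. In *Proceedings of the 14th Asian Conference on Machine Learning*, PMLR 189:112–136, 2023.

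J. J. Cherian and E. J. Candès. Statistical inference for fairness auditing. arXiv:2305.03712, 2023.

W. G. Cochran. *Sampling Techniques*. Wiley, 3rd edition, 1977.

J.-C. Deville. Variance estimation for complex statistics and estimators: linearization and residual techniques. *Survey Methodology*, 25(2), 1999.

A. Ferrara, F. Cozzi, A. Perotti, A. Panisson, and F. Bonchi. Size-adaptive hypothesis testing for fairness. arXiv:2506.10586, 2025.

R. Friedberg, S. Ambler, and G. Saint-Jacques. Representation-aware experimentation: group inequality analysis for A/B testing and alerting. arXiv:2204.12011, 2022.

A. Mishler and E. Kennedy. FADE: FAir Double Ensemble learning for observable and counterfactual outcomes. arXiv:2109.00173, 2021.

J. Morrow. Differentiability and the chain rule. Course note, University of Washington, 2010. https://sites.math.washington.edu/~morrow/334_11/differentiable.pdf

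A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

R. S. Woodruff. A simple method for approximating the variance of a complicated estimate. *Journal of the American Statistical Association*, 66:411–414, 1971.

## A Proofs

### A.1 Proof of Theorem 1

**Theorem 1.** *If every $p_g$ is positive and $\phi$ is differentiable at $\mu$ with gradient $K$, then $\sqrt n(\mathcal L_S(h)-\mathcal L_D(h))\xrightarrow{d}N(0,\mathbb V_{\lim}(h))$, with the variance given by (1) and (2).*

*Proof.* **Step 1: an exact identity.** Let $r(u)=\phi(\mu+u)-\phi(\mu)-K^Tu$. Put $k_g(u)=K_g+\operatorname{sign}(u_g)\,r(u)/\|u\|_1$ for $u\neq0$, and $k_g(0)=K_g$. Since $\sum_g\operatorname{sign}(u_g)u_g=\|u\|_1$ and $r(u)=o(\|u\|_1)$,

$$\phi(\mu+u)-\phi(\mu)=\sum_gk_g(u)\,u_g,\qquad k_g(u)\to K_g\ \text{ as }u\to0.\tag{4}$$

Define

$$T_g=\frac1{\sqrt n}\sum_{i=1}^n\mathbf 1_{\{G_i=g\}}(F_i-\mu_g).$$

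The summands are i.i.d. and centred, so $\mathbb E[T_g^2]=p_g\sigma_g^2$. By the strong law, almost surely, $\widehat p_g\to p_g>0$ and

$$\widehat\mu_g-\mu_g=\frac{T_g/\sqrt n}{\widehat p_g}\longrightarrow0.$$

In particular, exceptional samples have probability tending to $0$ and do not affect the limit. On every other sample, (4) gives

$$\lambda\sqrt n\,\big(\phi(\widehat\mu)-\phi(\mu)\big)=\sum_g\widehat w_gT_g,\qquad \widehat w_g:=\frac{\lambda k_g(\widehat\mu-\mu)}{\widehat p_g}.\tag{5}$$

Set $\widehat w_g=0$ on exceptional samples. Then $\widehat w_g\to w_g:=\lambda K_g/p_g$ almost surely.

**Step 2: the limit.** Let $\psi_i=U_i-\mathbb E[U]+w_{G_i}(F_i-\mu_{G_i})$. These are centred, square-integrable, independent copies of (3). Adding $n^{-1/2}\sum_i(U_i-\mathbb E[U])$ to (5) yields, on non-exceptional samples,

$$\sqrt n\,\big(\mathcal L_S(h)-\mathcal L_D(h)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+\sum_g(\widehat w_g-w_g)\,T_g .$$

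Each term of the last sum tends to $0$ in probability, because $\widehat w_g-w_g\to0$ while $\mathbb P(|T_g|>M)\le p_g\sigma_g^2/M^2$ for all $n$ and all $M>0$. By the CLT and Slutsky's lemma, the limit is $N(0,\mathbb E[\psi^2])$.

**Step 3: the variance.** Squaring (3) and conditioning on $G$ gives

$$\mathbb E[\psi^2]=\mathbb V[U]+\sum_gp_g\big(w_g^2\sigma_g^2+2w_gc_g\big),$$

which is (1). Finally, $\mathbb V[U]=\sum_gp_g\big((\sigma_g^0)^2+m_g^2\big)-\big(\sum_gp_gm_g\big)^2$, and expanding the square gives (2). $\square$

### A.2 Proof of Remark 3

This example plays no part in the proof above. Take two equally likely cells, $U=0$ and $\lambda=1$. Let $F$ be uniform on $\{-1,+1\}$ and independent of $G$, so that $\mu=0$. The function

$$\phi(u)=u_1+\min(|u_1|,|u_2|)$$

is Lipschitz and has partial derivatives $(1,0)$ at the origin.

By the bivariate CLT, the vector $\sqrt n\,\widehat\mu=(T_1/\widehat p_1,T_2/\widehat p_2)$ converges in distribution to a pair $(Z_1,Z_2)$ of independent $N(0,2)$ variables. As $\phi$ is continuous and positively homogeneous,

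$$\sqrt n\,\big(\mathcal L_S(h)-\mathcal L_D(h)\big)\xrightarrow{d}Z_1+\min(|Z_1|,|Z_2|).$$

This limit has a strictly positive mean, so it is not a centred Gaussian. $\square$
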